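# Carol: Loss-Calibrated SGD and the Optimal Price of an Unknown Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alice algorithm selects the learning rate of stochastic gradient descent (SGD) with an adversarial bandit. It has rates $T^{-1/2}$ and $T^{-1/4}$ in two noise regimes, provided that one reference mini-batch tracks the objective along the run. We remove this assumption and obtain the rates $T^{-1}$ and $T^{-1/2}$ for the same criterion, with one stochastic gradient and two stochastic losses per iteration. We then determine the cost of not knowing the learning rate under strong growth. If the relevant rates lie in an interval whose endpoints have ratio $R$, our bound is within a factor $O(\sqrt R)$ of that of tuned SGD, at every horizon and for arbitrarily heavy-tailed losses. Every method loses a factor $\Omega(\sqrt R)$, and every method that uses only gradients loses $\Omega(R^{2/3})$.

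## 1 Introduction

We seek stationary points of a possibly non-convex function $f:\mathbb R^d\to\mathbb R^+$, which is accessed through independent samples $\xi$.

**Assumption 1.** *We have $f=\mathbb E_\xi f_\xi$, where $f_\xi(x)$ is non-negative, jointly measurable, and differentiable in $x$.*

**Assumption 2.** *At every $x$, the mean of $\nabla f_\xi(x)$ is $\nabla f(x)$.*

Mini-batch training with a non-negative differentiable loss satisfies both assumptions. SGD computes $g_t=\nabla f_{\xi_t}(x_t)$ and sets $x_{t+1}=x_t-\gamma_tg_t$.

The rate $\gamma_t$ can be adapted in several ways. AdaGrad-Norm uses past gradient norms (Ward et al., 2019; Faw et al., 2022; Wang et al., 2023). Polyak-type rules use loss values (Loizou et al., 2021; Jiang & Stich, 2023). Grid-search methods run SGD several times and validate the outputs (Attia & Koren, 2024; Khaled & Jin, 2024; Zhao et al., 2026). Alice (Anonymous, 2027) runs EXP3 over a grid of rates and scores them on a fixed sample $f_{\xi'}$. Appendix A discusses the closest guarantees.

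In this paper, we improve the main convergence result of Alice with a new algorithm, Carol. Theorem 2 doubles both exponents and needs no assumption linking $f_{\xi'}$ to $f$. Corollary 1 shows that, under strong growth, Carol has the optimal dependence on the range of learning rates, and that no method based only on gradients can match it.

## 2 Known guarantees for SGD and Alice

Throughout, $C$ and $c_0$ denote positive absolute constants, and
$$F=f(x_0),\qquad S_T=\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2,\qquad V_T=\sum_{t=0}^{T-1}\|g_t\|^2 .$$
We take $F>0$, since otherwise $x_0$ is a minimizer.

### 2.1 Assumptions

Assumptions 3 to 5 are those of Anonymous (2027), with the same numbers.

**Assumption 3.** *The gradient $\nabla f$ is $L$-Lipschitz.*

**Assumption 4.** *We have $\sup_x\|\nabla f(x)\|^2\le M$.*

**Assumption 5.** *The run of the algorithm satisfies $\mathbb EV_T\le\alpha\,\mathbb ES_T+\beta$, where $\alpha\ge1$ and $\beta\ge0$.*

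Assumption 5 depends on the algorithm. To compare algorithms on a common class, we use the strong growth condition (Schmidt & Le Roux, 2013), which implies Assumption 5 with $\beta=0$.

**Assumption SG.** *At every $x$, we have $\mathbb E_\xi\|\nabla f_\xi(x)\|^2\le\alpha\|\nabla f(x)\|^2$.*

We never assume that $f_\xi$ is smooth or that $f_\xi(x)$ has a finite variance.

### 2.2 Convergence bounds

With a constant rate $\gamma$, SGD satisfies $\mathbb ES_T\le F/\gamma+\frac{\gamma L}2\mathbb EV_T$ (Ghadimi & Lan, 2013). Under Assumption 5, any $\gamma\le1/(L\alpha)$ therefore gives $\mathbb ES_T\le2F/\gamma+\beta/\alpha$. The tuned bound is $2L\alpha F+\beta/\alpha$.

Alice uses $K$ rates in $[\underline\gamma,\overline\gamma]$, spaced by a factor $\rho$. Its analysis rests on a *transfer assumption* (Assumption 7 of that paper): the expected regret measured with $f$ is at most $\kappa$ times the expected regret measured with $f_{\xi'}$, plus $\delta$. If $1/(L\alpha)\in[\underline\gamma,\overline\gamma]$, Corollary 1(i) and Proposition 1 of that paper give, for the safe variants of Alice,
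$$\frac{\mathbb ES_T}T\le2L\alpha\rho\left(\frac{F+\delta}T+2\kappa F\sqrt{\frac{K\ln K}T}\right)+\frac\beta{\alpha T}.\tag{1}$$
Part (ii) of that corollary adds Assumption 4, changes the condition on the range, and gives the rate $T^{-1/4}$.

## 3 Carol: Calibrated restarts on losses

### 3.1 The algorithm

Carol maintains a loss scale $b_t$ and a budget $W_t$ for the squared stochastic gradients. When the budget is exceeded, it enlarges the budget and returns to $x_0$. All iterates count in $S_T$, including those that precede a restart.

**Algorithm 1** Carol, with base rate $\gamma>0$ (by default $\gamma=\sqrt{\underline\gamma\,\overline\gamma}$)

Initialize $b_{-1}=V_0=W_0=0$. For $t=0,1,2,\dots$:

1. Draw independent samples $\xi_t,\xi'_t,\xi''_t$.
2. Set $b_t=\max\Big\{b_{t-1},\ \min\Big(\frac1{t+1}\sum_{s\le t}f_{\xi'_s}(x_0),\ \frac1{t+1}\sum_{s\le t}f_{\xi''_s}(x_0)\Big)\Big\}$.
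3. Compute $g_t=\nabla f_{\xi_t}(x_t)$ and $V_{t+1}=V_t+\|g_t\|^2$.
4. If $V_{t+1}>W_t$, *restart*: set $W_{t+1}=4V_{t+1}$ and $x_{t+1}=x_0$.
5. Otherwise, set $W_{t+1}=W_t$ and $x_{t+1}=x_t-\gamma_tg_t$, where $\gamma_t=\sqrt{\gamma b_t/W_t}$ (and $\gamma_t=0$ if $W_t=0$).

The budget is the doubling trick (Cesa-Bianchi & Lugosi, 2006) applied to the denominator of AdaGrad-Norm. The losses determine how far the algorithm may travel between restarts.

### 3.2 The loss scale and the path

Let $X=f_\xi(x_0)$, $b_\infty=\sup_tb_t$, $\eta=\sqrt{\gamma b_\infty}$, and $G_T=\max_{t<T}\|\nabla f(x_t)\|$.

**Lemma 1.** *Under Assumption 1, we have $\mathbb Eb_\infty\le2F$. Moreover, let $c>0$ and $m=\mathbb E\min(X,c)$ satisfy $c\le km$. Then $N=\#\{t\ge0:b_t<m/2\}$ satisfies $\mathbb EN\le16k$ and $\mathbb EN^2\le256k^2$.*

The first bound is the reason for using two averages: the supremum of a single average need not be integrable.

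**Lemma 2.** *Under Assumptions 1 and 3, every run satisfies*
$$\|\nabla f(x_t)\|^2\le4LF+2t\gamma L^2b_t\qquad\text{and}\qquad G_T^2\le2LF+2L\eta\sqrt{S_T}.$$

In particular, $\mathbb ES_T$ is finite. The second inequality says that the gradient can grow large only after $S_T$ has grown much larger. It will control the cost of the restarts.

## 4 Convergence analyses via surrogates

Most of $F$ may come from samples too rare to be observed, so $b_t$ may stay far below $F$ for a long time. We therefore measure progress with a function that may be much smaller than $f$.

**Definition 1.** *A function $\Phi\ge0$ is a surrogate for $f$ if there is a measurable map $D:\mathbb R^d\to\mathbb R^d$ such that, for all $x,x'$,*
$$\Phi(x')\le\Phi(x)+\langle D(x),x'-x\rangle+2L\|x'-x\|^2,\qquad\|\nabla f(x)-D(x)\|\le\tfrac12\|D(x)\|.$$

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold and that $\mathbb EV_T<\infty$. Let $c,m,k,N$ be as in Lemma 1, and suppose that some surrogate satisfies $\Phi(x_0)\le2m$. Then*
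$$\mathbb ES_T\le\mathbb ES_{\min(N,T)}+\mathbb E\Big[\big(24\sqrt{F/\gamma}+16L\eta+8G_T\big)\sqrt{V_T}\Big].\tag{2}$$
*Consequently, for every $a\ge1$,*
$$\mathbb ES_T\le CF\Big(\frac a\gamma+\gamma L^2(a+k)^2\Big)+\frac{\mathbb EV_T}{2a}.\tag{3}$$

Inequality (3) replaces the regret decomposition used for Alice. It holds for all $a$ simultaneously and has no regret term.

The function $f$ is a surrogate for itself. To use it, define
$$\nu=\min\{u>0:\ \mathbb E\min(X,uF/2)\ge F/2\}.$$
This number is at least $1$, and it is always finite by monotone convergence. Since $X-\min(X,c)\le X^2/(4c)$, we also have $\nu\le\mathbb EX^2/F^2$. Under strong growth, a better surrogate removes all dependence on the law of $X$.

**Proposition 1.** *Suppose that Assumptions 1 to 3 and SG hold and that $\nabla f(x_0)\ne0$. Then there are $c>0$ and a surrogate $\Phi$ such that $m=\mathbb E\min(X,c)$ satisfies $c\le25\alpha m$ and $\Phi(x_0)\le m$.*

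Thus $O(\alpha)$ losses suffice to calibrate the step size, even when they are far too few to estimate $F$.

## 5 Convergence guarantees of Carol

**Theorem 2.** *Suppose that Assumptions 1 to 3 hold. Run Carol with any $\gamma>0$, and let $T\ge1$.*

***(i)*** *Under Assumption 5,*
$$\frac{\mathbb ES_T}T\le\frac{CF}T\Big(\frac\alpha\gamma+\gamma L^2(\alpha+\nu)^2\Big)+\frac\beta{\alpha T}.$$

***(ii)*** *Under Assumptions 4 and 5,*
$$\frac{\mathbb ES_T}T\le C\Big(\sqrt{F/\gamma}+L\sqrt{\gamma F}+\sqrt M\Big)\frac{\sqrt{T\alpha M+\beta}}T+\frac{16\nu M}T.$$

***(iii)*** *Under Assumption SG,*
$$\mathbb E\sum_{t=0}^\infty\|\nabla f(x_t)\|^2\le C\,L\alpha F\Big(\frac1{\gamma L}+\gamma L\alpha\Big).$$

Parts (i) and (ii) correspond to the two guarantees of Alice. They replace $T^{-1/2}$ by $T^{-1}$ and $T^{-1/4}$ by $T^{-1/2}$, and they need neither the transfer assumption nor a condition on the range.

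When $F$ can be computed, for example by one pass over a training set, one may set $b_t=F$. Then $N=0$ in the proofs, and (i) and (ii) hold with $\nu=1$.

## 6 Lower bounds and optimality

A *method with $J$ calls* queries, in each iteration, at most $J$ pairs $(f_\xi(y),\nabla f_\xi(y))$. It chooses each point $y$, and it chooses whether to draw a fresh sample or reuse an earlier one. Its next iterate is any randomized function of the answers so far. It may know $T$, $\underline\gamma$ and $\overline\gamma$. The method is *gradient-only* if it ignores the values $f_\xi(y)$. Both Alice and Carol use at most four calls.

An *$(L,\alpha)$-instance* is a problem that satisfies Assumptions 1 to 3 and SG. The *ratio* of a method on such an instance is $\mathbb ES_T/(L\alpha F)$. Tuned SGD has ratio at most $2$.

**Theorem 3.** *Let $L\ge200$, $\alpha\ge14J$, $d\ge\log_2\alpha$ and $T\ge\alpha$. Every method with $J$ calls has ratio at least $c_0\alpha/J$ on a $(1,1)$-instance, or ratio at least $c_0L/J$ on an $(L,\alpha)$-instance. For gradient-only methods, the second bound improves to $c_0L^2/J$. In all these instances, $f$ is a convex quadratic.*

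Let $R=\overline\gamma/\underline\gamma$. The *price* of a method is the supremum of its ratio over all dimensions and all $(L,\alpha)$-instances with
$$\underline\gamma\le\frac1{L\alpha}\le\frac1L\le\overline\gamma.\tag{4}$$
This condition asks the range to contain the tuned rates with and without noise. SGD with the cautious rate $\underline\gamma$ has price at most $2R$.

**Corollary 1.** *Fix $J$ and let $R$ be large enough.*

***(i)*** *Carol with its default base rate has price at most $C\sqrt R$ for every $T$.*

***(ii)*** *Every method with $J$ calls has price at least $c_0\sqrt R/J$ for every $T\ge\sqrt R$.*

***(iii)*** *Every gradient-only method with $J$ calls has price at least $c_0R^{2/3}/J$ for every $T\ge R^{2/3}$.*

The optimal price is therefore $\Theta(\sqrt R)$, and loss values are necessary to attain it. Part (iii) covers AdaGrad-Norm, Adam, and grid search with gradient-based validation, however their hyperparameters are set from the range.

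The explicit dependence of (1) on $R$ is only logarithmic. However, combining (1) with part (ii), for fixed $\rho$ and $T=\lceil\sqrt R\rceil$, shows that some instance has
$$\kappa R^{1/4}\sqrt{K\ln K}+\delta/F=\Omega(\sqrt R).$$
In the worst case, the constants of the transfer assumption are thus polynomial in $R$. On instances where they are small, (1) can still be the better bound at short horizons.

## 7 Conclusion

Carol improves both rates of Alice, removes its transfer assumption, and has the optimal price under strong growth. The optimality concerns the class (4), which adds $1/L\le\overline\gamma$ to the range condition of Alice. We do not claim that the parameter dependence in Theorem 2(ii) is optimal. We have not optimized the absolute constants or run experiments. It remains open whether restarts can be avoided, and whether $R^{2/3}$ is the optimal gradient-only price.

## A Discussion of earlier work

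**Adaptive step sizes.** An untuned $1/T$ rate under strong growth is already known. The closest result is Theorem 1 of Wang et al. (2023) for AdaGrad-Norm. It bounds the smallest squared gradient norm by $O(1/(T\varepsilon^2))$ with probability $1-\varepsilon$, and its constant grows as $\alpha^5$ for fixed hyperparameters. Theorem 2 bounds the whole sum in expectation, with dependence $\alpha^2$.

Jin et al. (2024) study the expected average for AdaGrad-Norm under pointwise affine variance. The preprint arXiv:2511.20207 proves a $1/T$ rate under strong growth for the line-search method of Jiang & Stich (2023). Theorem 2(i) needs only the trajectory-level Assumption 5.

**Grid search.** Attia & Koren (2024), Khaled & Jin (2024) and Zhao et al. (2026) match the high-probability bound of tuned SGD up to logarithms. They assume uniformly bounded or sub-Gaussian noise, and they bound the gradient at one selected point. Their setting is therefore different from that of Corollary 1.

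**Techniques.** Using a Moreau envelope as a potential for stochastic methods is due to Davis & Drusvyatskiy (2019). We apply it to a reweighted objective that need not be weakly convex. Wang et al. (2023) also control increments of the squared gradient norm through smoothness, as we do in Lemma 2.

The notion of a price of adaptivity comes from Carmon & Hinder (2024), who prove polynomial lower bounds in the convex setting. Hiding part of an objective in a rare sample appears in their work, in Attia & Koren (2024) and Khaled & Jin (2024), and, for function values, in Dorn et al. (2026). Our construction must also preserve strong growth, so the noise has to vanish at a minimizer that the method cannot locate.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Running means of independent copies of $X\ge0$ form a reverse martingale. By Doob's maximal inequality, their supremum exceeds $u$ with probability at most $F/u$. The variable $b_\infty$ is at most the minimum of two independent such suprema. Hence
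$$\mathbb Eb_\infty\le\int_0^\infty\min(1,F^2/u^2)\,du=2F.$$

Since $b_t$ is non-decreasing, $N\ge n$ implies that one of the two means of $n$ losses is below $m/2$. The variable $\min(X,c)/c$ lies in $[0,1]$ and has mean $m/c\ge1/k$. The multiplicative Chernoff bound gives $\mathbb P(N\ge n)\le2e^{-n/(8k)}$. Therefore
$$\mathbb EN^2=\sum_{n\ge1}(2n-1)\mathbb P(N\ge n)\le\int_0^\infty4ue^{-u/(8k)}\,du=256k^2,$$
and $\mathbb EN\le16k$ follows from Jensen's inequality. ∎

### B.2 Proof of Lemma 2

A *phase* begins at time $0$ or just after a restart, and it ends with the next restart iteration. Its first iterate is $x_0$, and its budget $W$ is constant. By the restart rule, its non-restart iterations satisfy
$$\sum\|g_j\|^2\le W.\tag{5}$$
Let $t$ belong to a phase that begins at $s$. By (5) and the monotonicity of $b_j$,
$$\sum_{j=s}^{t-1}\|x_{j+1}-x_j\|^2\le\gamma b_t\le\eta^2 .$$
In particular, $\|x_t-x_0\|^2\le t\gamma b_t$. Write $\nabla_j=\nabla f(x_j)$. Since $f$ is non-negative and $L$-smooth, $\|\nabla_0\|^2\le2LF$. The first claim follows from $\|\nabla_t\|^2\le2\|\nabla_0\|^2+2L^2\|x_t-x_0\|^2$.

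For $t<T$, smoothness and the Cauchy–Schwarz inequality give
$$\|\nabla_t\|^2-\|\nabla_0\|^2\le\sum_{j=s}^{t-1}L\|x_{j+1}-x_j\|\big(\|\nabla_j\|+\|\nabla_{j+1}\|\big)\le2L\eta\sqrt{S_T},$$
which proves the second claim. ∎

## C Proofs for Sections 4 and 5

### C.1 Proof of Theorem 1

Let $D_t=D(x_t)$. The bound $\|\nabla_t-D_t\|\le\|D_t\|/2$ implies
$$\|D_t\|\le2\|\nabla_t\|,\qquad2\langle D_t,\nabla_t\rangle=\|D_t\|^2+\|\nabla_t\|^2-\|D_t-\nabla_t\|^2\ge\|\nabla_t\|^2.\tag{6}$$
Set $\theta_t=\min(1,\sqrt{2b_t/m})$, so that $\theta_t=1$ for $t\ge N$. We first bound $\sum_{t<T}\theta_t\langle D_t,g_t\rangle$ on every run.

**Restart iterations.** Let $\tau_1<\dots<\tau_r<T$ be the restart times. Each $V_{\tau_j+1}$ is more than four times the previous one, so
$$\sum_j\sqrt{V_{\tau_j+1}}\le2\sqrt{V_T}.\tag{7}$$
We have $\|g_{\tau_j}\|\le\sqrt{V_{\tau_j+1}}$. By (6) and (7), these iterations contribute at most $4G_T\sqrt{V_T}$.

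**Other iterations.** In the first phase $W=0$, so the non-restart iterations have $g_t=0$. Consider a phase with budget $W>0$, and let
$$w_t=\sqrt{\frac W{\gamma\max(b_t,m/2)}}.$$
These weights are non-increasing within the phase, and $w_t\gamma_t=\theta_t$. At a non-restart iteration, multiplying the first inequality of Definition 1 by $w_t$ gives
$$\theta_t\langle D_t,g_t\rangle\le w_t\big(\Phi(x_t)-\Phi(x_{t+1})\big)+2L\theta_t\gamma_t\|g_t\|^2.$$
Sum this over the non-restart iterations $t<T$ of the phase. Since $\Phi\ge0$ and the weights are non-increasing, the first terms sum to at most
$$\Phi(x_0)\sqrt{\frac{2W}{\gamma m}}\le\sqrt{\frac{8mW}\gamma}\le3\sqrt{\frac{FW}\gamma}.$$
By (5) and $\gamma_t\le\eta/\sqrt W$, the second terms sum to at most $2L\eta\sqrt W$.

The positive budgets are the numbers $4V_{\tau_j+1}$. By (7), their square roots sum to at most $4\sqrt{V_T}$. Altogether,
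$$\sum_{t<T}\theta_t\langle D_t,g_t\rangle\le\tfrac12A\sqrt{V_T},\qquad A=24\sqrt{F/\gamma}+16L\eta+8G_T.\tag{8}$$

**Expectation.** The terms on the left of (8) are integrable because $\mathbb ES_T$ and $\mathbb EV_T$ are finite. The sample $\xi_t$ is independent of $(x_t,\theta_t)$. Assumption 2 and (6) give
$$\mathbb E[\theta_t\langle D_t,g_t\rangle]=\mathbb E[\theta_t\langle D_t,\nabla_t\rangle]\ge\tfrac12\mathbb E[\theta_t\|\nabla_t\|^2].$$
Since $S_T\le S_{\min(N,T)}+\sum_{t<T}\theta_t\|\nabla_t\|^2$, this proves (2).

**Proof of (3).** For $t<N$, we have $b_t<F/2$. Lemmas 1 and 2 then give
$$\mathbb ES_{\min(N,T)}\le4LF\,\mathbb EN+\tfrac12\gamma L^2F\,\mathbb EN^2\le64kLF+128k^2\gamma L^2F.$$
Next,
$$A\sqrt{V_T}\le\frac{V_T}{4a}+aA^2\le\frac{V_T}{4a}+\frac{1728aF}\gamma+768aL^2\eta^2+192aG_T^2.$$
By Lemma 2,
$$192aG_T^2\le384aLF+384aL\eta\sqrt{S_T}\le384aLF+\tfrac12(384aL\eta)^2+\tfrac12S_T.$$
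Substitute these bounds in (2), use $\mathbb E\eta^2\le2\gamma F$ and $a\ge1$, and move the finite term $\frac12\mathbb ES_T$ to the left. This yields
$$\mathbb ES_T\le CF\Big(\frac a\gamma+L(a+k)+\gamma L^2(a+k)^2\Big)+\frac{\mathbb EV_T}{2a}.$$
The middle term is absorbed by the other two, since $2L(a+k)\le1/\gamma+\gamma L^2(a+k)^2$. ∎

### C.2 Proof of Proposition 1

Let $p=1/(25\alpha)$ and $c=\inf\{u\ge0:\mathbb P(X>u)\le p\}$. Then $\mathbb P(X>c)\le p$. By Cauchy–Schwarz and Assumption SG, for every $y$,
$$\mathbb E\big[\mathbb 1[X>c]\,\|\nabla f_\xi(y)\|\big]\le\sqrt{p\alpha}\,\|\nabla f(y)\|=\tfrac15\|\nabla f(y)\|.\tag{9}$$

Whenever $X=0$, the point $x_0$ minimizes $f_\xi$, so $\nabla f_\xi(x_0)=0$. If $c$ were zero, (9) would thus give $\|\nabla f(x_0)\|\le\frac15\|\nabla f(x_0)\|$, which is excluded. Hence $c>0$ and $\mathbb P(X\ge c)\ge p$. It follows that $m\ge pc$, that is, $c\le25\alpha m$.

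**Reweighting.** Let $\omega_\xi=c/\max(c,f_\xi(x_0))$, and define
$$\bar f=\mathbb E[\omega_\xi f_\xi],\qquad r=f-\bar f.$$
Then $\bar f\ge0$, $\bar f(x_0)=m$, and $0\le1-\omega_\xi\le\mathbb 1[X>c]$. The absolute increment of a differentiable function along a segment is at most the integral of its gradient norm. Tonelli's theorem and (9) therefore give
$$|r(y')-r(y)|\le\tfrac15\|y'-y\|\max_{z\in[y,y']}\|\nabla f(z)\|.\tag{10}$$
In particular, $\bar f$ is continuous.

**The envelope.** Define
$$\Phi(x)=\min_y\big\{\bar f(y)+2L\|y-x\|^2\big\}.$$
The minimizers form a non-empty compact set. Let $y(x)$ be the lexicographically smallest one, which is a Borel selection, and set $D(x)=4L(x-y(x))$.

Clearly $\Phi\ge0$ and $\Phi(x_0)\le m$. Using $y(x)$ as a candidate in the definition of $\Phi(x')$ and expanding the square gives the first inequality of Definition 1.

For the second inequality, write $y=y(x)$, $D=D(x)$ and $u=\nabla f(y)$. Compare $y$ with $y+sv$ for a unit vector $v$, and let $s\downarrow0$. Minimality and (10) give
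$$0\le\langle u-D,v\rangle+\tfrac15\|u\|.$$
Hence $\|u-D\|\le\|u\|/5$. This implies $\|u\|\le\frac54\|D\|$, and so $\|u-D\|\le\|D\|/4$. Finally, $\|\nabla f(x)-u\|\le L\|x-y\|=\|D\|/4$. Adding the last two bounds gives $\|\nabla f(x)-D\|\le\|D\|/2$. ∎

### C.3 Proof of Theorem 2

In all three parts, $\mathbb EV_T$ is finite because $\mathbb ES_T$ is finite.

For (i) and (ii), take $\Phi=f$, $D=\nabla f$ and $c=\nu F/2$. By continuity, $m=F/2$, so Theorem 1 applies with $k=\nu$.

**(i)** Take $a=\alpha$ in (3). Its last term is at most $\frac12\mathbb ES_T+\beta/(2\alpha)$, and rearranging gives the claim.

**(ii)** In (2), we have $G_T\le\sqrt M$ and $\mathbb ES_{\min(N,T)}\le16\nu M$. Apply Cauchy–Schwarz with $\mathbb E\eta^2\le2\gamma F$ and $\mathbb EV_T\le T\alpha M+\beta$.

**(iii)** If $\nabla f(x_0)=0$, Assumption SG makes the stochastic gradients vanish at $x_0$, and Carol never moves. Otherwise, Proposition 1 lets us apply (3) with $k=25\alpha$ and $a=\alpha$. Rearrange as in (i), and let $T\to\infty$. ∎

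## D Proofs for Section 6

### D.1 Proof of Theorem 3

Let $x_0=0$, let $e$ be a unit vector, and set
$$\mu=L-1,\qquad p=6/\alpha,\qquad n=\lfloor\alpha/(14J)\rfloor\ge\alpha/(28J).$$

**The noiseless instance.** Take $f_\xi=h$ for all $\xi$, where $h(x)=\frac12\|x-e\|^2$. This is a $(1,1)$-instance with $F=1/2$. Call an iterate *near* if $\|x_t\|\le1/2$, and *far* otherwise. A near iterate has $\|\nabla h(x_t)\|^2\ge1/4$.

If the expected number of near iterates among $x_0,\dots,x_{n-1}$ is at least $n/2$, the ratio is at least $n/4$, and we are done. From now on, assume that the expected number of far iterates in this run is at least $n/2$.

**A hidden quadratic.** Draw $z$ uniformly from the ball of radius $18/\mu$ around the origin. Let $q(x)=\frac\mu2\|x-z\|^2$ and $H=h+q$. Then
$$\nabla H(x)=Lx-(e+\mu z),\qquad\|e+\mu z\|\le19.$$
Hence $H$ is $L$-smooth, and
$$H(0)\le2,\qquad H(0)-\min H\le\frac{181}L,\qquad\|\nabla H(x)\|\ge\frac L4\ \text{ for }\|x\|>\frac12.\tag{11}$$

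We flatten $q$ near $z$. With $u=25/(2\mu)$, let $\phi=\psi\circ q$, where
$$\psi(s)=\begin{cases}2u&s\le u,\\2u+(s-u)^2/(4u)&u\le s\le3u,\\s&s\ge3u.\end{cases}$$
The function $\psi$ is $C^1$, with $0\le\psi'\le1$ and $0\le\psi(s)-s\le2u$ for $s\ge0$. We need three facts.

(a) *If $\|x-z\|\ge9/\mu$, then $\phi=q$ in a neighborhood of $x$.* Indeed, $q(x)>3u$.

(b) *We have $\|\nabla\phi\|\le2\|\nabla H\|$ everywhere.* If $\|x-z\|\le5/\mu$, then $\nabla\phi(x)=0$. Otherwise,
$$\|\nabla h(x)\|\le\|x-z\|+\tfrac54\le\big(1+\tfrac\mu4\big)\|x-z\|\le\tfrac12\|\nabla q(x)\|,$$
so $\|\nabla\phi(x)\|\le\|\nabla q(x)\|\le2\|\nabla H(x)\|$.

(c) *We have $H-\phi\ge0$ everywhere.* In the region of (a), this function equals $h$. Elsewhere $\|x\|\le27/\mu\le1/4$, so $h(x)\ge9/32\ge2u\ge\phi(x)-q(x)$.

**The instance for general methods.** Let $\xi$ be Bernoulli with mean $p$, let $\zeta=1-\xi/p$, and set
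$$f=H,\qquad f_\xi=H-\zeta\phi.$$
Since $\zeta\le1$ and $\phi\ge0$, fact (c) gives $f_\xi\ge0$. Also $\mathbb Ef_\xi=f$ and $F\le2$.

**The instance for gradient-only methods.** Let $\Lambda$ be a $1$-periodic function that, in each period, is zero except for a triangular bump of base $p$ and area $1$. Then $\int_0^1\Lambda^2=4/(3p)$. Let $\chi$ be the periodic antiderivative of $1-\Lambda$ with mean zero. Its oscillation is at most $1$, so $|\chi|\le1$. For $\xi$ uniform on $[0,1]$, set
$$f=H-\min H+\frac1L,\qquad f_\xi(x)=f(x)+\frac1L\chi\big(\xi-L\phi(x)\big).$$
Then $f_\xi\ge0$, $\mathbb Ef_\xi=f$, and $F\le182/L$. Here we put $\zeta=\chi'(\xi-L\phi(x))$.

**Strong growth.** In both constructions, at every fixed $x$,
$$\nabla f_\xi(x)=\nabla H(x)-\zeta\nabla\phi(x),\qquad\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le\frac4{3p}-1,\qquad\mathbb P(\zeta\ne1)\le p.$$
The gradients are thus unbiased. By (b),
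$$\mathbb E\|\nabla f_\xi(x)\|^2\le(1+4\,\mathbb E\zeta^2)\|\nabla f(x)\|^2\le\alpha\|\nabla f(x)\|^2.$$
Both constructions are therefore $(L,\alpha)$-instances for every $z$.

**Coupling.** Fix the internal randomness of the method. Its first $n$ iterations on $h$ then determine a list of at most $Jn$ queries, each consisting of a point and a sample index. This list does not depend on $z$ or on the samples.

By (a), a listed query at $y$ receives the same answer on the hidden instance as on $h$, unless $\|y-z\|<9/\mu$ or $\zeta\ne1$. For a gradient-only method, the answer consists of the gradient alone. The first event has probability at most $2^{-d}\le1/\alpha$, by comparing volumes. The second has probability at most $6/\alpha$.

By a union bound, which remains valid when samples are reused, all listed answers agree with probability at least $1-7Jn/\alpha\ge1/2$. On this event, induction over the queries shows that the two runs have the same iterates $x_0,\dots,x_{n-1}$.

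By (11), each far iterate contributes at least $L^2/16$ on the hidden instance. Averaging over the internal randomness, the samples and $z$ gives
$$\mathbb ES_T\ge\frac12\cdot\frac n2\cdot\frac{L^2}{16}=\frac{nL^2}{64}.$$
Some fixed $z$ satisfies the same bound. Dividing by $L\alpha F$ gives a ratio of at least $c_0L/J$ when $F\le2$, and at least $c_0L^2/J$ when $F\le182/L$. ∎

### D.2 Proof of Corollary 1

Under (4), the default base rate satisfies $1/(\gamma L)\le\overline\gamma/\gamma=\sqrt R$ and $\gamma L\alpha\le\gamma/\underline\gamma=\sqrt R$. Part (i) follows from Theorem 2(iii).

Multiplying all losses by a constant multiplies $L$ and $F$ by that constant, and multiplies squared gradients by its square. Ratios are unchanged, so we may assume $\overline\gamma=1$. Condition (4) then reads $L\ge1$ and $L\alpha\le R$, and it includes the $(1,1)$-instance. For part (ii), apply Theorem 3 with $L=\alpha=\sqrt R$. For part (iii), apply it with $L=R^{1/3}$ and $\alpha=R^{2/3}$. ∎
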